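\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bl}{\vec\lambda}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Criticality of samples with maximal Shannon information:\\ The exponent 3/2 for unlabelled independent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power law frequency distributions have been interpreted as the signature of samples that are most informative about their generative model. The evidence for this comes from maximising empirical entropies, known as relevance. We prove a statement of this kind for Shannon's mutual information. Consider $M$ independent observations from an unknown distribution on unlabelled states. Take any prior under which the information that the sample carries on this distribution falls short of its maximum by at most a power of $\log M$. Then, with high probability and up to powers of $\log M$, the number of states seen at least $k$ times is $M^{2/3}k^{-1/2}$, from $k=1$ to a cutoff at $M^{2/3}$. This is the cumulative form of a frequency distribution with exponent $3/2$, and it arises with no constraint other than the sample size. The same law holds for typical samples of the pattern code with minimax expected redundancy. Fixing the expected resolution at $h\log M$, with $0<h<1$, leaves the exponent unchanged for frequencies above a power of $\log M$. What sets the exponent is the noise. For independent counts from an exponential family whose variance grows like the power $b$ of the mean, with $1\le b<2$ and under a local regularity condition, the exponent is $1+b/2$.
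\end{abstract}

\section{Introduction}

When a complex system is observed, the possible states usually far outnumber the observations. Their labels are chosen by the observer, and often all that is left to analyse is how many times each state occurs. In many domains these frequencies have broad distributions, which are commonly described by power laws \cite{clauset}. By analogy with phase transitions, this is called statistical criticality.

Ref.~\cite{MMR} proposed an explanation that needs no dynamical mechanism: a sample looks critical when it is most informative about the process that generated it. Information was measured there by the entropy of the frequencies, called relevance. Haimovici and Marsili \cite{HM} looked for an information theoretic foundation of this proposal. They argued, by Bayesian model selection, that a sample only resolves classes of states with sufficiently different frequencies, and they found numerically that maximising the entropy of these classes again gives power laws. The idea has since been developed in Refs.~\cite{CJMRS,MR}. Ref.~\cite{CMR} found broad distributions in the typical samples of minimum description length codes, for several parametric models.

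Relevance is a statistic of the sample that stands in for the information on the generative model. That information also has a standard definition, namely the mutual information between the model and the data \cite{lindley}. The priors that maximise it underlie reference analysis \cite{bernardo} and, at finite sample size, the approach to model selection of Ref.~\cite{mattingly}. So one can ask whether samples that are most informative in this sense are critical.

We show that they are. For $M$ independent observations of unlabelled states, \emph{every} prior that comes within a power of $\log M$ of the maximal information generates, with high probability, a power law with exponent $3/2$. The law holds up to logarithmic factors, in cumulative form and on narrow frequency windows, from frequency $1$ to a cutoff at $M^{2/3}$. In contrast with Mandelbrot's derivation of Zipf's law \cite{mandelbrot}, no cost function is postulated. The exponent does not change when the expected resolution is fixed. It does change with the noise: for regular exponential families of counts that obey Taylor's law \cite{taylor} with exponent $1\le b<2$, it equals $1+b/2$. Behind these results is a single property. Up to logarithmic factors and local averaging, most informative samples share their observations equally among the frequency classes that can be told apart.

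The maximal information is known in coding theory as the minimax expected redundancy of patterns \cite{OSZ}. Acharya \emph{et al.} \cite{ADO,ADJOS} proved that it grows like $M^{1/3}$, up to logarithmic factors. Their use of Poisson sampling and of a division of the frequency axis into intervals is also our starting point. Yet the growth of the maximum does not determine the shape of the maximisers. We shall see that frequencies below $k$ carry only about $\sqrt k$ nats, so almost the whole range of the power law makes a vanishing relative contribution to the total. We need to compare priors with an \emph{additive} accuracy that is a power of $\log M$.

The next section defines the problem and states the results. Section~\ref{sec:local} gives the intuition in a simple example and then the local estimates. The main one says that adding states to a range of frequencies can always increase its information by a definite amount. Section~\ref{sec:optimal} uses it to show that an uneven distribution of the observations is suboptimal, and Section~\ref{sec:crit} derives the power law. Applications to coding and to relevance follow. The local estimates are proved in the appendices, where we use an inequality of Han and Niles-Weed \cite{HNW}.

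\section{The problem}

Let $\hat s=(s^{(1)},\ldots,s^{(M)})$ be $M$ independent draws from a distribution $p$ on a finite or countable set of states. Neither $p$ nor the number of states is known. Write $k_s$ for the number of occurrences of $s$ and, for $k\ge1$,
\[
m_k=\#\{s:k_s=k\},\qquad N(k)=\sum_{j\ge k}m_j .
\]
The sequence $m=(m_k)_{k\ge1}$ is the \emph{profile} of the sample. A power law $m_k\sim k^{-\mu-1}$ corresponds to $N(k)\sim k^{-\mu}$. Logarithms are natural.

\subsection{Resolution, relevance and information}

The resolution and the relevance of Refs.~\cite{MMR,HM} are
\[
\hat H[S]=-\sum_k\frac{km_k}{M}\log\frac kM,\qquad
\hat H[K]=-\sum_k\frac{km_k}{M}\log\frac{km_k}{M}.
\]
A frequency $k$ fluctuates by about $\sqrt k$, so states can be told apart when their values of $\sqrt{k_s}$ differ by more than a constant. We therefore define, for $q=1,2,\ldots$,
\begin{equation}\label{eq:classes}
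Q_q=\{s:\lfloor\sqrt{k_s}\rfloor=q\},\qquad K_q=\sum_{s\in Q_q}k_s,\qquad
\hat H[Q]=-\sum_q\frac{K_q}{M}\log\frac{K_q}{M}.
\end{equation}
This partition follows the idea of Ref.~\cite{HM}, but its boundaries are fixed in advance.

Since labels have no meaning, a \emph{source} is the multiset of the non-zero probabilities $p_s$. Likewise the sample reduces to its pattern, which records which observations coincide. Patterns with the same profile are equally likely under every source, so the profile is a sufficient statistic. For a prior $\pi$ on sources, and for a class $\mP$ of sources, let
\begin{equation}
I(\pi)=I(p\,;m),\qquad I^*(\mP)=\sup_{\pi(\mP)=1}I(\pi),
\end{equation}
where $I(\cdot\,;\cdot)$ is the mutual information. A prior on $\mP$ is \emph{$\epsilon$-optimal in $\mP$} if $I(\pi)\ge I^*(\mP)-\epsilon$. A \emph{sample from $\pi$} is obtained by drawing first $p$ from $\pi$ and then the data from $p$.

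\subsection{Most informative samples}

\begin{theorem}\label{thm:main}
There are constants $B$ and $M_0$ with the following property. Let $M\ge M_0$ and $\log M\le\Lambda\le M^{1/B}$, and let $\pi$ be $\epsilon$-optimal in the class of all sources. With probability at least $1-\epsilon/\Lambda-1/M$, a sample from $\pi$ satisfies all of the following.
\begin{enumerate}
\item[(i)] (Power law.) For every $1\le k\le\Lambda^{-B}M^{2/3}$,
\begin{equation}\label{eq:law}
\Lambda^{-B}\,\frac{M^{2/3}}{k^{1/2}}\le N(k)\le\Lambda^{B}\,\frac{M^{2/3}}{k^{1/2}} .
\end{equation}
\item[(ii)] (Cutoff.) No state occurs more than $\Lambda^BM^{2/3}$ times.
\item[(iii)] (Equipartition.) $K_q\le\Lambda^BM^{2/3}$ for every $q$, and
\[
\sum_{q\le q'\le q+\Lambda^B}K_{q'}\ge\Lambda^{-B}M^{2/3}\qquad\text{for every }1\le q\le\Lambda^{-B}M^{1/3}.
\]
\end{enumerate}
\end{theorem}

With $\Lambda=(1+\epsilon)\log M$ the probability tends to one. The error factors are then powers of $\log M$ if $\epsilon$ is, and they are $M^{o(1)}$ if $\epsilon=M^{o(1)}$.

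In Refs.~\cite{MMR,HM} the maximisation is carried out at a given resolution. The corresponding class of sources is
\[
\mP_h=\{p:E_p\hat H[S]=h\log M\}.
\]

\begin{theorem}\label{thm:res}
Fix $0<h<1$. There are $B$ and $M_0$ such that the following holds for $M\ge M_0$, $\log M\le\Lambda\le M^{1/B}$ and every $\pi$ that is $\epsilon$-optimal in $\mP_h$. With probability at least $1-\epsilon/\Lambda-1/M$, a sample from $\pi$ satisfies Eq.~(\ref{eq:law}) for every $\Lambda^B\le k\le\Lambda^{-B}M^{2/3}$, and at most $3\log M$ states occur more than $\Lambda^BM^{2/3}$ times.
\end{theorem}

\subsection{Noisier counts}

Counts often fluctuate more than independent sampling predicts. To describe this, take an exponential family
\[
P_\lambda(k)=w_ke^{\theta k-\psi(\theta)},\qquad w_k>0,\quad k=0,1,2,\ldots,
\]
whose mean $\lambda=\psi'(\theta)$ takes every positive value as $\theta$ runs over the interior of its domain. Let $V(\lambda)$ be the variance. We assume that, for some $1\le b<2$ and some positive constants $c,C$,
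\begin{equation}\label{eq:taylor}
c\lambda^b\le V(\lambda)\le C\lambda^b\quad(\lambda\ge1),\qquad
P_k(k)\ge ck^{-b/2}\quad(k\ge1).
\end{equation}
The first condition is Taylor's law. The second says that the probability at the mean is at least of the order of the inverse standard deviation. The Poisson family satisfies both with $b=1$. For $1<b<2$ the weights $w_k=\exp(k^{2-b})$ give an example, by Laplace's method.

In the scheme of \emph{independent counts}, the $k_s$ are independent with laws $P_{Mp_s}$, so that $M$ is the expected sample size. The profile, the information and optimality are defined as before.

\begin{theorem}\label{thm:taylor}
Consider independent counts from a family that satisfies Eq.~(\ref{eq:taylor}) with $1\le b<2$. Put $k_c=M^{2/(4-b)}$ and replace $\sqrt{k_s}$ by $k_s^{1-b/2}$ in Eq.~(\ref{eq:classes}). Then Theorem~\ref{thm:main} holds with $M^{2/3}$, $M^{1/3}$ and $k^{1/2}$ replaced by $k_c$, $M/k_c$ and $k^{b/2}$. The constants $B$ and $M_0$ depend on the family.
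\end{theorem}

\section{The information in a range of frequencies}\label{sec:local}

\subsection{An illustrative case: separate classes}

The following toy calculation is not used in the proofs. Pretend that the classes $Q_q$ are separate channels, and that a class with room for $n_q$ states carries an information proportional to $\log(1+n_q)$. Each of its states uses about $q^2$ observations. Maximising $\sum_q\log(1+n_q)$ subject to $\sum_qq^2n_q=M$ gives
\[
n_q=\left(k_c/q^2-1\right)_+,\qquad k_c\asymp M^{2/3}.
\]
Every class with $q^2\ll k_c$ receives about $k_c$ observations. Since class $q$ spans about $2q$ frequencies, $m_k$ is of order $k_ck^{-3/2}$.

In the actual problem the classes overlap, and the information in a class is not known as a function of $n_q$. Two properties of the logarithm turn out to be enough. It is small, and it grows by a definite amount when its argument is multiplied by a moderate factor. We shall prove an analogue of each.

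\subsection{The general case}

The three theorems are proved together. For Theorems~\ref{thm:main} and \ref{thm:res}, $P_\lambda$ is the Poisson family and $b=1$. Put
\[
a=1-\frac b2,\qquad k_c=M^{1/(1+a)},\qquad q_c=k_c^a=\frac M{k_c},\qquad
L=\log M,\qquad \ell=\lceil\Lambda\rceil^4 .
\]
Note that $0<a\le1/2$ and $k_c\ge M^{2/3}$. By taking $B$ large we may assume $L^4\le\ell\le\sqrt{q_c}$. The letters $c,C$ denote positive constants that depend only on the family and may change from line to line. Throughout, $M$ exceeds a threshold that may depend on the family and on $h$, but not on $\Lambda$.

A \emph{configuration} $\bl$ is a finite or countable multiset, possibly empty, of means $\lambda_s>0$, with finite \emph{mass} $|\bl|=\sum_s\lambda_s$. It generates independent counts $k_s\sim P_{\lambda_s}$ and hence a profile $m$. The \emph{capacity} $\Cp(\mA)$ of a class of configurations is the supremum of $I(\bl;m)$ over priors on $\mA$.\footnote{Priors with finite support suffice. Mutual information is a supremum over finite quantisations of $m$, and for each of these it is a continuous function of finitely many prior averages of bounded functions.} We write $\bl+\bl'$ for the union of multisets, and $\mA+\mB$ for the class of unions of a member of $\mA$ and a member of $\mB$.

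The \emph{position} of a state is $\lambda_s^a$. In this coordinate the noise has unit scale. Indeed Appendix~\ref{app:family} shows that
\begin{equation}\label{eq:tail}
P_\lambda\{|k^a-\lambda^a|\ge t\}\le C\min(1,\lambda)\,e^{-ct^2}\qquad(\lambda>0,\ t\ge2).
\end{equation}
We say that a state \emph{strays} if $|k_s^a-\lambda_s^a|\ge L/2$. In a configuration of mass at most $4M$, the probability that some state strays is at most $CMe^{-cL^2}$, which is smaller than any power of $1/M$.

We divide the positions into \emph{cells}. The \emph{bottom cell} is $(0,q_0)$, and cell $q$ is $[q,q+1)$ for each integer $q\ge q_0$. Here $q_0\ge2$ is a large integer constant, fixed in Appendix~\ref{app:family}. In any cell other than the bottom one, all means are at least $2$ and are within a factor $2$ of each other.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] $\Cp(\mA_1\cup\cdots\cup\mA_n)\le\log n+\max_i\Cp(\mA_i)$, and likewise for $I^*$.
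\item[(b)] $\Cp(\mA+\mB)\le\Cp(\mA)+\Cp(\mB)$.
\item[(c)] Suppose that the members of $\mA$ and $\mB$ have mass at most $2M$, and that every position used in $\mA$ is at distance at least $L$ from every position used in $\mB$. Then $\Cp(\mA+\mB)\ge\Cp(\mA)+\Cp(\mB)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), reveal the index $i$, whose entropy is at most $\log n$. For (b), choose a decomposition of each configuration. Then $m=m^{\mA}+m^{\mB}$ is a function of the outputs of two parallel channels, whose capacities add.

For (c), take independent priors. The information in $m$ is at least the sum of the two informations, minus $H(m^{\mA}|m)$. If no state strays, $m$ determines $m^{\mA}$. Otherwise $m$ leaves at most $2^{N(1)}$ possibilities for it. Since $E[N(1)^2]\le(4M+1)^2$, the Cauchy--Schwarz inequality gives $H(m^{\mA}|m)\le\log2+o(1)\le1$.
\end{proof}

\subsection{Two local estimates}

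The first estimate says that a cell carries little information, however many states it holds. It is proved in Appendix~\ref{app:hell}.

\begin{lemma}\label{lem:cell}
The configurations of mass at most $2M$ that lie in one given cell form a class of capacity at most $CL^2$. For the bottom cell, $H(m)\le CL^2$ under every prior on this class. For configurations of at most one state, with mean at most $2M$, $H(m)\le CL$ under every prior.
\end{lemma}

A \emph{window} is an interval of positions $W=[q,q+\ell)$, with integer $q\ge\ell^2$. Let $\mA_W(n)$ be the class of configurations of mass at most $2M$ that have at most $n$ states, all with positions in $W$. The second estimate, proved in Appendix~\ref{app:growth}, is the main technical step.

\begin{proposition}\label{prop:growth}
There is a constant $B_0$ such that, for every window $W$ and every $n\ge0$, there is a finite class $\mN$ with
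\[
\Cp(\mN)\ge\Cp(\mA_W(n))+\ell ,
\]
whose members have at most $\ell^{B_0}(n+1)$ states, all with positions within distance $L$ of $W$.
\end{proposition}

\subsection{Restoring the sample size and the resolution}

For independent counts put $M_\pm=M$. For $M$ independent observations put $M_\pm=M\pm L\sqrt M$. In both cases, for every class $\mB$ of sources,
\begin{equation}\label{eq:poisson}
\Cp(M_-\mB)-1\le I^*(\mB)\le\Cp(M_+\mB)+1,
\end{equation}
where $t\mB$ consists of the configurations $(tp_s)$ with $p\in\mB$. Only the second case needs a proof. For a fixed prior, let $I_n$ be the information in the profile of $n$ observations. It is non-decreasing in $n$, since one can delete an observation at random. Also $I_n\le n$, since there are at most $2^n$ profiles. Poisson counts with means $tp_s$ carry the information $E[I_n]$, where $n$ is Poisson with mean $t$. Eq.~(\ref{eq:poisson}) follows because $n<M$ for $t=M_+$, and $n>M$ for $t=M_-$, each have probability at most $e^{-cL^2}$.

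From now on $\mP$ is either the class of all sources (the \emph{free case}) or $\mP_h$. Call $\bl$ \emph{completable} if it can be turned into a member of $M_-\mP$ by adding states in the bottom cell and at most one other state. In the free case this holds whenever $|\bl|\le M_-$.

To treat $\mP_h$, let $u(y)=E\log[1+\mathrm{Bin}(M-1,y)]$ for $0\le y\le 1$. Then $E_p\hat H[S]=L-\sum_sp_su(p_s)$, so $\mP_h$ is defined by
\begin{equation}\label{eq:constraint}
\sum_sp_su(p_s)=(1-h)L .
\end{equation}
We have $0\le u\le L$ and
\begin{equation}\label{eq:u}
\log(My)\le u(y)\le\log(1+My),\qquad 0\le u'(y)\le1/y .
\end{equation}
These bounds follow from Jensen's inequality, from $E[1/(1+\mathrm{Bin}(n-1,y))]\le1/(ny)$, and from
$u'(y)=(M-1)E\log[1+1/(1+\mathrm{Bin}(M-2,y))]$. For $|\bl|\le M_-$ put $U(\bl)=\sum_s\lambda_su(\lambda_s/M_-)$.

\begin{lemma}\label{lem:complete}
\begin{enumerate}
\item[(a)] If all members of $\mA$ are completable, then $I^*(\mP)\ge\Cp(\mA)-CL^2$.
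\item[(b)] For $\mP=\mP_h$, a configuration $\bl$ is completable if $F=M_--|\bl|\ge1$ and
\[
1\le M_-(1-h)L-U(\bl)\le F\log F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a finitely supported prior on $\mA$ and complete each configuration. Let $m'$ be the profile of the added states. By Lemma~\ref{lem:cell}, $H(m')\le CL^2$. The information on the completed configuration is at least $I(\bl;m+m')\ge I(\bl;m)-H(m')$. Now use Eq.~(\ref{eq:poisson}).

(b) Add one state of mean $t\in[0,F]$, and $M^2$ equal states of total mass $F-t$. Their contribution to $U$ is continuous in $t$. By Eq.~(\ref{eq:u}) it is at most $1$ for $t=0$ and at least $F\log F$ for $t=F$. So Eq.~(\ref{eq:constraint}) holds for some $t$.
\end{proof}

\section{Properties of optimal priors}\label{sec:optimal}

To a source $p$ we associate the configuration $\bl=M_+p$. A \emph{donor} of $p$ is one of the following sets of states:
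\begin{enumerate}
\item[(D1)] the content of a cell $q\ge q_0$, if it has at least three states;
\item[(D2)] three states whose means are at least $2$ and are within a factor $2$ of each other;
\item[(D3)] in the free case only, the content of any cell.
\end{enumerate}
By Lemmas~\ref{lem:rules} and \ref{lem:cell}, the class of all possible donors has capacity at most $CL^2$. In a donor of type (D1) or (D2) with mass $T$, every state has $2\le\lambda_s\le T/2$.

For a window $W$, let $n_W$ be the number of states with position within distance $4L$ of $W$. Call $p\in\mP$ \emph{wasteful} if it has a donor of mass $T\ge M^{0.6}$ and there is a window $W=[q,q+\ell)$ with
\begin{equation}\label{eq:waste}
\ell^{B_0+1}(n_W+1)\,q^{1/a}\le T .
\end{equation}
Such a source spends on the donor observations that would be more informative in $W$.

\begin{lemma}\label{lem:waste}
The class of wasteful sources has $I^*\le I^*(\mP)-\ell/2$.
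\end{lemma}

\begin{proof}
Choose a donor and a window for each wasteful source. The pair $(q,n_W)$ takes at most $4M^2$ values. By Lemma~\ref{lem:rules}(a), at a cost $CL$ we may restrict to the class $\mB$ of sources with a given window $W$ and a given value $n_W=n$.

Remove the donor from $\bl$, and split the other states into three groups: those in $W$, those outside $W$ but within distance $4L$ of it, and the \emph{remainder}. The second group lies in at most $8L+2$ fixed cells. Let $\mR$ be the class of all remainders. By Eq.~(\ref{eq:poisson}) and Lemmas~\ref{lem:rules}(b) and \ref{lem:cell},
\begin{equation}\label{eq:before}
I^*(\mB)\le\Cp(\mR)+\Cp(\mA_W(n))+CL^3 .
\end{equation}
Let $\mN$ be the class given by Proposition~\ref{prop:growth}. By Eq.~(\ref{eq:waste}), each of its members has mass at most $\ell^{B_0}(n+1)(2q)^{1/a}\le T/L^2$, where $T$ is the donor mass of any source in $\mB$. The same bound holds for the total mass of the first two groups. By Lemma~\ref{lem:rules}(c),
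\begin{equation}\label{eq:after}
\Cp(\mR+\mN)\ge\Cp(\mR)+\Cp(\mA_W(n))+\ell-1 .
\end{equation}

We check that every $\bl'\in\mR+\mN$ is completable. Let its remainder come from a source $p$ with donor mass $T$. Since $M_+-M_-\le2L\sqrt M$ and $T\ge M^{0.6}$,
\[
F=M_--|\bl'|=T\,(1+O(L^{-2})).
\]
This settles the free case.

For $\mP_h$, start from $\sum_s\lambda_su(p_s)=M_+(1-h)L$. Replacing $M_+$ by $M_-$ on the right changes it by $O(L^2\sqrt M)$. Replacing $u(p_s)$ by $u(\lambda_s/M_-)$ in the remainder changes the left side by $O(L\sqrt M)$, by the bound on $u'$. The first two groups and the new states contribute $O(T/L)$. Hence
\[
M_-(1-h)L-U(\bl')=\sum_{s\in\text{donor}}\lambda_su(p_s)+o(T).
\]
In the donor $2\le\lambda_s\le T/2$. So, by Eq.~(\ref{eq:u}), the right side lies between $T\log2-o(T)$ and $T\log(T/2)+o(T)$. Since $F\log F=T\log T+o(T)$, Lemma~\ref{lem:complete}(b) applies.

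Lemma~\ref{lem:complete}(a) and Eqs.~(\ref{eq:before}) and (\ref{eq:after}) now give $I^*(\mP)\ge I^*(\mB)+\ell-CL^3$. The claim follows because $\ell\ge L^4$.
\end{proof}

We also need to know that a heavy donor exists. Call $p\in\mP$ \emph{poor} if fewer than $4L$ of its states have position at least $q_c/L^5$.

\begin{lemma}\label{lem:poor}
The class of poor sources has $I^*\le I^*(\mP)-\ell/2$.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:poisson}) and Lemmas~\ref{lem:rules}(b) and \ref{lem:cell}, this class has $I^*\le Cq_c/L^3+CL^2\le q_c/(4L^2)$.

Now place one state at each position $3Lj$, for $1\le j\le n=\lfloor q_c/L^2\rfloor$, and consider the $2^n$ subsets of these states. If no state strays, the profile determines the subset. By Fano's inequality this class has capacity at least $n\log2-1$. Its members have mass at most $nk_c\le M/L^2$, and they are completable. Indeed, in Lemma~\ref{lem:complete}(b) the middle term is $(1-h+o(1))ML$, while $F\log F=(1+o(1))ML$. Hence $I^*(\mP)\ge q_c/(2L^2)$. Finally $q_c/(4L^2)\ge\ell/2$.
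\end{proof}

\begin{proposition}\label{prop:structure}
There is a constant $B_1\ge1$ such that, if $\pi$ is $\epsilon$-optimal in $\mP$, then with $\pi$-probability at least $1-\epsilon/\Lambda-1/(2M)$:
\begin{enumerate}
\item[(a)] every window $W=[q,q+\ell)$ has $n_W+1\ge\ell^{-B_1}k_c\,q^{-1/a}$;
\item[(b)] every donor has mass at most $T^*=\ell^{B_1}k_c$.
\end{enumerate}
\end{proposition}

\begin{proof}
The sources that are wasteful or poor form a class with $I^*\le I^*(\mP)-\ell/3$. Let $\beta$ be its prior probability. Revealing whether $p$ belongs to it costs an entropy of at most $\beta\log(e/\beta)$, so
\[
I^*(\mP)-\epsilon\le I(\pi)\le\beta\log(e/\beta)+I^*(\mP)-\beta\ell/3 .
\]
Either $\beta\le e^{1-\ell/6}$, or $\beta\ell/6\le\epsilon$. In both cases $\beta\le\epsilon/\Lambda+1/(2M)$. Now let $p$ be neither wasteful nor poor.

At least $4L$ states have means in $[k_cL^{-5/a},2M]$. This range is covered by at most $3L/2$ dyadic intervals, so one of them contains three states. They form a donor of mass at least $k_cL^{-5/a}\ge M^{0.6}$. Eq.~(\ref{eq:waste}) fails for this donor and every window, which gives (a).

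At most $2M/k_c=2q_c$ states have position at least $q_c$. On the other hand, there are more than $2q_c$ windows whose $4L$-neighbourhoods are disjoint and lie in $[q_c,6\ell q_c]$. One of them has $n_W=0$. For this window Eq.~(\ref{eq:waste}) fails for every donor of mass at least $M^{0.6}$. So every donor has mass at most $\ell^{B_0+1}(6\ell)^{1/a}k_c$, which gives (b).
\end{proof}

\section{Criticality of most informative samples}\label{sec:crit}

We now prove Theorems~\ref{thm:main}--\ref{thm:taylor}. Fix a source with properties (a) and (b) of Proposition~\ref{prop:structure}. Since $\ell\le\Lambda^5$, it is enough to obtain error factors $\ell^C$, with failure probability $o(1/M)$.

The counts of $M$ independent observations are Poisson counts with means $Mp_s$, conditioned on an event of probability at least $1/(e\sqrt M)$. So an event whose probability is smaller than any power of $1/M$ keeps this property under the conditioning. Moreover, the positions of $Mp_s$ and of $\lambda_s=M_+p_s$ differ by at most $L/2$. In both sampling schemes we may therefore assume that
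\begin{equation}\label{eq:nostray}
|k_s^a-\lambda_s^a|<L\qquad\text{for all }s .
\end{equation}

\subsection{Lower bounds}

Let $q$ be an integer with $1\le q\le\ell^{-B_1-3}q_c$. Consider the $q$ windows that start at $q+\ell^2+2j\ell$, for $0\le j<q$. Their $4L$-neighbourhoods are disjoint, and they all start below $2\ell^2q$. By (a), each has
\[
n_W\ge\ell^{-B_1}k_c(2\ell^2q)^{-1/a}-1\ge\ell^{-C}k_c\,q^{-1/a}.
\]
By Eq.~(\ref{eq:nostray}), all the states counted here have $k_s\ge q^{1/a}$.

The states of the first window fall in the classes $q,\ldots,q+2\ell^2$, and they put at least $\ell^{-C}k_c$ observations there. This is the lower bound in (iii). All the windows together give $\ell^{-C}k_c\,q^{1-1/a}$ states or more. With $q=\lceil k^a\rceil$ we get
\[
N(k)\ge\ell^{-C}k_c\,k^{a-1}=\ell^{-C}k_c\,k^{-b/2},
\]
and this choice of $q$ is allowed for $1\le k\le\Lambda^{-B}k_c$ if $B$ is large. This proves the lower bounds in all three theorems.

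\subsection{Upper bounds in the free case}

By (b) and (D3), every cell has mass at most $T^*$. In particular $\lambda_s\le T^*$ for all $s$. So $k_s\le2T^*$, which is (ii).

If $q\ge3L$, the states of $Q_q$ come from at most $3L$ cells, none of which is the bottom cell, and they have $k_s\le C\lambda_s$. Hence
\begin{equation}\label{eq:Kq}
K_q\le CLT^* .
\end{equation}
If $q<3L$, the states of $Q_q$ have $k_s\le(4L)^{1/a}$ and positions below $5L$. The total mass at these positions is at most $5LT^*$, and $P_\lambda\{k\ge1\}\le\lambda$. By the Chernoff bound, at most $10LT^*$ of these states are observed, except with probability smaller than any power of $1/M$.

Thus $K_q\le\ell^Ck_c$ for every $q$, which completes (iii). Finally, since $1/a\ge2$,
\begin{equation}\label{eq:Nupper}
N(k)\le\sum_{q\ge\lfloor k^a\rfloor}K_q\,q^{-1/a}\le\ell^Ck_c\,k^{a-1}.
\end{equation}
This proves Theorems~\ref{thm:main} and \ref{thm:taylor}.\qed

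\subsection{Upper bounds at fixed resolution}

A cell $q_0\le q\le2q_c$ either is a donor or has at most two states. In both cases its mass is at most $T^*$. So Eq.~(\ref{eq:Kq}) holds for $3L\le q\le q_c$. The classes $q>q_c$ contain at most $M/k_c=q_c$ states in all, and $q_c\le k_ck^{-1/2}$ for $k\le k_c$. Hence the bound on $N(k)$ in Eq.~(\ref{eq:Nupper}) holds for $\Lambda^B\le k\le k_c$.

By (b) and (D2), each dyadic interval above $T^*$ contains at most two means. So at most $3L$ states have $\lambda_s>T^*$, and all the others have $k_s\le2T^*$. This proves Theorem~\ref{thm:res}.\qed

\medskip
The same estimates show how the constraint is met. Suppose that $\Lambda=M^{o(1)}$. Let $y_0$ be the total probability of the bottom cell, and $y_1$ that of the states above $T^*$. The cells from $q_0$ to $\ell^{-B_1-1}q_c$ have total probability $o(1)$. All the remaining states have $u(p_s)=(2/3+o(1))L$. Eq.~(\ref{eq:constraint}) then gives
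\[
y_0\ge\frac{3h-1}{2}-o(1),\qquad y_1\ge1-3h-o(1).
\]
For $h>1/3$ a finite fraction of the probability goes to states with bounded expected frequency. For $h<1/3$ a finite fraction condenses on at most $3\log M$ states. The power law lies between these two extremes and keeps its exponent.

\section{Application to optimal codes and to relevance}

Return to $M$ independent observations, and let $\PP_p$ be the law of the profile under the source $p$. The code with minimax expected redundancy is the distribution $\PP^*$ on profiles that minimises $\sup_pD(\PP_p\|\PP^*)$, where $D$ is the relative entropy. Spread uniformly over the patterns with each profile, it is the minimax code for patterns. Ref.~\cite{CMR} proposed that optimal codes are critical, on the basis of the normalised maximum likelihood codes of parametric models. The following is a non-parametric counterpart, for expected redundancy.

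\begin{corollary}
For $M$ large, a profile drawn from $\PP^*$ satisfies (i)--(iii) of Theorem~\ref{thm:main}, with $\Lambda=\log M$, with probability at least $1-1/M$.
\end{corollary}

\begin{proof}
The redundancy--capacity theorem \cite{haussler} states that $\sup_pD(\PP_p\|\PP^*)=\sup_\pi I(\pi)$. Let $\pi$ be $\epsilon$-optimal and let $\PP_\pi$ be the law of its profile. Then
\[
D(\PP_\pi\|\PP^*)=E_\pi D(\PP_p\|\PP^*)-I(\pi)\le\epsilon .
\]
So $\PP_\pi\to\PP^*$ as $\epsilon\to0$ at fixed $M$, and Theorem~\ref{thm:main} passes to the limit.
\end{proof}

We can also locate these samples in the plane of resolution and relevance.

\begin{corollary}
Every sample of size $M$ has $\hat H[Q]\le\frac13\log(3M)$. If a sample satisfies (iii) of Theorem~\ref{thm:main}, then $\hat H[Q]$, $\hat H[K]$ and $\hat H[S]$ all equal $\frac13\log M+O(\log\Lambda)$.
\end{corollary}

\begin{proof}
If $n$ classes are occupied, then $M\ge1^2+\cdots+n^2\ge n^3/3$. This gives the first claim. Under (iii), $\hat H[Q]\ge\log(M/\max_qK_q)\ge\frac13\log M-B\log\Lambda$. Also by (iii), the fraction of the observations that belong to states with $k_s\le M^{2/3}e^{-t}$ is at most $\min(1,\Lambda^Be^{-t/2})$. Integrating over $t>0$ gives $\hat H[S]\le\frac13\log M+2B\log\Lambda+2$. It remains to note that $\hat H[Q]\le\hat H[K]\le\hat H[S]$.
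\end{proof}

So, to leading order, maximal Shannon information implies maximal entropy of the classes in Eq.~(\ref{eq:classes}). This supports the view of Ref.~\cite{HM} that relevance should count distinguishable classes. It does not imply maximal $\hat H[K]$, because a sample with frequencies $1,2,3,\ldots$ has $\hat H[K]=\frac12\log M+O(1)$.

\section{Conclusion}

For independent observations of unlabelled states, criticality follows from maximising the Shannon information on the generative model. One class of distinguishable frequencies carries very little information, but a window of such classes can always be made to carry more by multiplying its number of states by a moderate factor. An optimal prior must therefore spread the observations almost evenly over the classes below the cutoff. With about $\sqrt k$ classes below frequency $k$, this gives the exponent $3/2$. The same exponent governs the total size of a critical branching process with finite variance \cite{harris}, although no dynamics is involved here.

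The result differs in one respect from those obtained with relevance. When $\hat H[K]$ is maximised, the exponent $\mu$ is a Lagrange multiplier that varies with the resolution \cite{MMR,HM}. When mutual information is maximised, $\mu=1/2$ for every fixed $0<h<1$. What changes $\mu$ is the noise, through the relation $\mu=b/2$ of Theorem~\ref{thm:taylor}. Zipf's value $\mu=1$ is approached as $b\to2$, when the fluctuations of a count become proportional to its mean.

Some questions remain open. The case $b=2$ is not covered, since there are then only logarithmically many classes. We have not determined the logarithmic corrections to Eq.~(\ref{eq:law}), and our lower bounds concern windows of frequencies rather than individual $m_k$. Finally, it would be interesting to know whether the normalised maximum likelihood code for patterns obeys the same law.

\appendix

\section{Properties of $P_\lambda$}\label{app:family}

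Let $\lambda\ge2$ and $y\ge0$. By the Chernoff bound, the probability that $k$ is at or beyond $y$, as seen from $\lambda$, is at most $\exp[-\int_\lambda^y(y-z)V(z)^{-1}dz]$. Keeping only the half of the interval next to $\lambda$, on which $z\ge1$, we find that the integral is at least
\[
c\,\frac{(y-\lambda)^2}{\max(y,\lambda)^b}\ge c\,(y^a-\lambda^a)^2 .
\]
This proves Eq.~(\ref{eq:tail}) for $\lambda\ge2$, and in fact for all $t\ge0$. For $\lambda\le\lambda'$, the ratio $P_\lambda(k)/P_{\lambda'}(k)$ is non-increasing in $k$, and $P_\lambda(1)\le\lambda$. Hence
\begin{equation}\label{eq:small}
P_\lambda(k)\le\lambda\,P_{\lambda'}(k)/P_{\lambda'}(1)\qquad(k\ge1).
\end{equation}
If $\lambda<2$ and $t\ge2$, the event in Eq.~(\ref{eq:tail}) implies $k\ge1$ and $k^a-2^a\ge t/4$. So Eq.~(\ref{eq:small}) with $\lambda'=2$ proves the remaining case.

Next let $\lambda$ have position $x\ge2$ and natural parameter $\theta$, and put $\sigma=\lambda^{b/2}$. Let $\lambda'$ have position $x'\in[x/2,2x]$ and natural parameter $\theta'$. On this range $V\asymp\sigma^2$. Since $d\lambda=V\,d\theta$ and $\psi''=V$,
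\begin{equation}\label{eq:local}
|\lambda'-\lambda|\asymp\sigma|x'-x|,\qquad
|\theta'-\theta|\asymp\frac{|x'-x|}{\sigma},\qquad
D(P_\lambda\|P_{\lambda'})+D(P_{\lambda'}\|P_\lambda)\le C(x'-x)^2 .
\end{equation}
We also have the identity
\begin{equation}\label{eq:ratio}
\frac{P_{\lambda'}(k)}{P_\lambda(k)}=\exp\big[(\theta'-\theta)(k-\lambda)-D(P_\lambda\|P_{\lambda'})\big].
\end{equation}
It gives $P_\lambda(k)=P_k(k)e^{-D(P_k\|P_\lambda)}$, so by Eq.~(\ref{eq:taylor})
\begin{equation}\label{eq:lower}
P_\lambda(k)\ge\frac c\sigma\,e^{-C(k^a-x)^2}\qquad(x/2\le k^a\le2x).
\end{equation}

Finally, suppose $|x'-x|\le1$. If $x$ exceeds a suitable constant, then $\theta\pm2(\theta'-\theta)$ are the natural parameters of positions within $C\le x/2$ of $x$. Summing Eq.~(\ref{eq:ratio}) over $k$ for these two parameters gives
\begin{equation}\label{eq:mgf}
\sum_kP_\lambda(k)\,e^{2|(\theta'-\theta)(k-\lambda)|}\le C,\qquad\text{and hence}\qquad
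\sum_k\frac{P_{\lambda'}(k)^2}{P_\lambda(k)}\le C .
\end{equation}
We fix $q_0\ge2$ so large that Eq.~(\ref{eq:mgf}) holds for $x\ge q_0$, and that $(1+1/q_0)^{1/a}\le2$.

\section{Comparison between capacity and Hellinger distance}\label{app:hell}

Let $\PP_{\bl}$ be the law of the profile of $\bl$. Its mean is $f_{\bl}(k)=\sum_sP_{\lambda_s}(k)$, for $k\ge1$. For non-negative summable sequences define
\[
\dist(f,g)^2=\sum_{k\ge1}\big(\sqrt{f(k)}-\sqrt{g(k)}\big)^2\le\|f-g\|_1 .
\]
Let $\Pi_f$ be the law under which the $m_k$ are independent Poisson variables with means $f(k)$.

Part (a) of the next lemma rests on the permanent inequality of Ref.~\cite{HNW}, whose short proof we recall. For Gaussian and Poisson families, the order $r^2$ of the resulting spectral sum was obtained by Liang and Han \cite{LH}. Parts (b) and (c) follow the usual covering and packing bounds on mutual information \cite{HO,YB}; see also Ref.~\cite{HNW} for their use with permuted data.

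\begin{lemma}\label{lem:hell}
\begin{enumerate}
\item[(a)] Let $\bl$ have $n$ states, with positions in an interval of length $r\ge1$ contained in $[x,2x]$ for some $x\ge q_0$. Then $D(\PP_{\bl}\|\Pi_{f_{\bl}})\le C(r^2+\log(n+1))$.
\item[(b)] Let the members of $\mA$ have mass at most $2M$ and no state in the bottom cell. Suppose that each satisfies $D(\PP_{\bl}\|\Pi_{f_{\bl}})\le D_0$, and that each $f_{\bl}$ is within distance $1$ of one of $Z$ given sequences. Then $\Cp(\mA)\le\log Z+D_0+CL$.
\item[(c)] If the mean profiles of $Z$ non-empty configurations have mutual distances at least $\sqrt{2\log Z}$, then these configurations form a class of capacity at least $\log Z-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $n\ge1$, and write $P_s=P_{\lambda_s}$ and $\bar P=\frac1n\sum_sP_s$. Let $P^{\rm sym}$ be the law of the $n$ counts listed in random order. The law $\Pi_{f_{\bl}}$ is that of the profile of a Poisson number, with mean $n$, of independent draws from $\bar P$. This number equals $n$ with probability at least $1/(e\sqrt n)$. Hence
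\[
D(\PP_{\bl}\|\Pi_{f_{\bl}})\le\log(e\sqrt n)+D(P^{\rm sym}\|\bar P^{\otimes n})
\le\log(e\sqrt n)+\log\sum\frac{(P^{\rm sym})^2}{\bar P^{\otimes n}} .
\]
Expanding the square shows that the last sum is $\frac{n^n}{n!}\operatorname{per}A$, where
\[
A_{st}=\sum_{k\ge0}\frac{P_s(k)P_t(k)}{n\bar P(k)} .
\]
This matrix is positive semidefinite and doubly stochastic. Let $1=\alpha_1\ge\alpha_2\ge\cdots$ be its eigenvalues, and let $\xi$ be a circular complex Gaussian vector with covariance $A$. Then $\sum_s|\xi_s|^2$ is a sum of independent exponential variables with means $\alpha_j$. Wick's formula and the inequality of arithmetic and geometric means give
\[
\frac{n^n}{n!}\operatorname{per}A=\frac{n^n}{n!}E\prod_s|\xi_s|^2
\le\frac1{n!}E\Big(\sum_s|\xi_s|^2\Big)^n
=\sum_{e_1+\cdots+e_n=n}\prod_j\alpha_j^{e_j}\le\prod_{j\ge2}\frac1{1-\alpha_j}.
\]

Cut the interval into $j$ equal parts. For each non-empty group $G$ of states, let $A^G$ be the matrix defined like $A$ from that group alone. By the Cauchy--Schwarz inequality,
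\[
\frac{(\sum_sv_sP_s(k))^2}{\sum_sP_s(k)}\le\sum_G\frac{(\sum_{s\in G}v_sP_s(k))^2}{\sum_{s\in G}P_s(k)},
\]
so $A\le\bigoplus_GA^G$ as quadratic forms. By Cauchy--Schwarz, Jensen's inequality and Eq.~(\ref{eq:local}),
\[
|G|\,A^G_{st}\ge\Big(\sum_k\sqrt{P_s(k)P_t(k)}\Big)^2\ge e^{-D(P_s\|P_t)}\ge e^{-C(r/j)^2}.
\]
Thus $A^G$ is a mixture of the uniform stochastic matrix, with weight $e^{-C(r/j)^2}$, and another symmetric stochastic matrix. All its eigenvalues but one are therefore at most $1-e^{-C(r/j)^2}$. By the min--max principle,
\[
\alpha_{j+1}\le1-e^{-C(r/j)^2}.
\]
For $j=\lceil r\rceil$, convexity and Eq.~(\ref{eq:mgf}) give $|G|A^G_{ss}\le\max_{t\in G}\sum_kP_s(k)^2/P_t(k)\le C$, so $\operatorname{tr}A\le Cr$. The eigenvalues $\alpha_{j+1}$ with $j>r$ are bounded away from $1$. Consequently
\[
\sum_{j\ge1}\log\frac1{1-\alpha_{j+1}}\le\sum_{j\le r}C(r/j)^2+C\operatorname{tr}A\le Cr^2 .
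\]

(b) Add $1/(k(k+1))$ to each of the $Z$ sequences. Every $f=f_{\bl}$ is within distance $2$ of one of the resulting sequences $g$. Moreover $f(k)/g(k)\le\sum_sE[k_s(k_s+1)]\le CM^2$. Since $\log(\Pi_f/\Pi_g)$ is affine in $m$,
\[
D(\PP_{\bl}\|\Pi_g)=D(\PP_{\bl}\|\Pi_f)+\sum_k\Big(f\log\frac fg-f+g\Big)\le D_0+CL .
\]
Here we used $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$. The mutual information is at most the average relative entropy to any fixed law. We take for this law the uniform mixture of the $Z$ laws $\Pi_g$.

(c) Let two configurations have laws $\PP,\PP'$ and mean profiles $f,f'$, which are positive everywhere. Put $\Phi=\frac12\sum_km_k\log(f'(k)/f(k))$. Independence of the counts and $1+t\le e^t$ give $E e^\Phi\le\exp\sum_k(\sqrt{ff'}-f)$. Similarly $E'e^{-\Phi}\le\exp\sum_k(\sqrt{ff'}-f')$. By Cauchy--Schwarz,
\[
\sum_m\sqrt{\PP(m)\PP'(m)}\le\big(Ee^\Phi\,E'e^{-\Phi}\big)^{1/2}\le e^{-\dist(f,f')^2/2}\le1/Z .
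\]
If the index $v$ of the configuration is uniform, it follows that
\[
H(v|m)=E\log\Big(1+\sum_{v'\ne v}\frac{\PP_{v'}(m)}{\PP_v(m)}\Big)
\le2E\sum_{v'\ne v}\sqrt{\frac{\PP_{v'}(m)}{\PP_v(m)}}\le2 .\qedhere
\]
\end{proof}

The next estimate is an expansion in moments, as used for Gaussian mixtures in Ref.~\cite{GvdV}.

\begin{lemma}\label{lem:cover}
The mean profiles of the configurations of mass at most $2M$ in a cell $q\ge q_0$ can be covered by $e^{CL^2}$ sets of diameter at most $M^{-2}$ in the norm $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
Let $\lambda,\theta$ correspond to position $q$, and $\theta'$ to position $q+1$. Put $y_k=(\theta'-\theta)(k-\lambda)$. By Eq.~(\ref{eq:ratio}), $P_{\lambda_s}(k)=P_\lambda(k)\,\omega_se^{t_sy_k}$ with $\omega_s,t_s\in[0,1]$. Hence
\[
f_{\bl}(k)=\sum_{j\ge0}\Big(\sum_s\omega_st_s^j\Big)P_\lambda(k)\frac{y_k^j}{j!}.
\]
The coefficients in brackets lie in $[0,M]$. By Eq.~(\ref{eq:mgf}), the sequence that multiplies the $j$th coefficient has norm at most $C2^{-j}$. So it is enough to specify the first $CL$ coefficients with accuracy $M^{-3}$.
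\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
For a cell $q\ge q_0$, combine Lemma~\ref{lem:cover} with Lemma~\ref{lem:hell}(a) and (b).

A random non-negative integer with mean at most $z$ has entropy at most $\log(1+z)+z\log(1+1/z)$. This proves the claim on single states. For the bottom cell, Eq.~(\ref{eq:small}) with $\lambda'=q_0^{1/a}$ gives $E[m_k]\le CMe^{-ck}$, because the fixed law $P_{\lambda'}$ has an exponential moment. Therefore $H(m)\le\sum_kH(m_k)\le CL^2$.
\end{proof}

\section{More states carry more information}\label{app:growth}

We prove Proposition~\ref{prop:growth}. We first extract from $\mA_W(n)$ a set of well separated configurations. Near each of them we then construct many new ones, and we make them all distinguishable by replicating the states. The first step loses information, by an amount that grows with the local density of states. So the number of directions in which we perturb must grow with the density at the same rate.

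We use a small constant $\eta$, and then a constant $\tau$ that is small in terms of $\eta$. Both depend only on the family, and $M$ is taken large after they are fixed.

\subsection{Reduction to a separated set}

Let $\nu_*$ be the least power of two that is at least $\ell^{100}$. Consider a configuration in $\mA_W(n)$. For each cell $i$ of $W$, let $\nu_i$ be the least power of two that is at least $\nu_*$ and at least the number of states in that cell. There are at most $(CL)^\ell\le\ell^\ell$ possible sequences $(\nu_i)$. By Lemma~\ref{lem:rules}(a), the configurations with one of these sequences form a class $\mA$ with
\[
\Cp(\mA)\ge\Cp(\mA_W(n))-\ell\log\ell .
\]
Fix this sequence and put $r_i=\sqrt{\log\nu_i}$. Then $r_i\le C\sqrt L$, the $r_i$ tend to infinity uniformly as $M\to\infty$, and
\[
\ell\le\nu_i^{0.01},\qquad\sum_i\nu_i\le2n+\ell\nu_* .
\]

Call cell $i$ a \emph{peak} if
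\begin{equation}\label{eq:peak}
r_j\le r_i+\eta|i-j|\qquad\text{for all cells $j$ of $W$},
\end{equation}
and attach to it the interval $\mathcal I_i=[i-r_i/\eta,\,i+r_i/\eta]$. Go through the peaks in order of decreasing $r_i$, and keep a peak if its interval is disjoint from those of the peaks already kept. We call the kept peaks \emph{centres}.

Every cell $j$ can be assigned to a centre $i$ with $r_j\le r_i$ and $|i-j|\le3r_i/\eta$. To see this, let $i'$ maximise $r_{i'}-\eta|i'-j|$. By the triangle inequality $i'$ is a peak. Comparison with $j$ itself gives $r_j\le r_{i'}$ and $j\in\mathcal I_{i'}$. Finally, $\mathcal I_{i'}$ meets $\mathcal I_i$ for some centre $i$ with $r_i\ge r_{i'}$.

Put $R=\sum_{\text{centres}}r_i^2$. The cells assigned to $i$ lie in an interval of length at most $6r_i/\eta+1$, so $\ell\le R$. They hold at most $\ell\nu_i\le\nu_i^2$ states. Apply Lemma~\ref{lem:hell}(a) to each of these groups of cells. Their profiles are independent, and adding them up cannot increase relative entropy. So $D(\PP_{\bl}\|\Pi_{f_{\bl}})\le CR/\eta^2$ on $\mA$.

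Let $f_1,\ldots,f_Z$ be a maximal set of mean profiles of members of $\mA$ with mutual distances at least $1$. Lemma~\ref{lem:cover}, applied in each cell, gives $\log Z\le C\ell L^2$. By Lemma~\ref{lem:hell}(b), and since $L\le\ell\le R$,
\begin{equation}\label{eq:loss}
\Cp(\mA_W(n))\le\log Z+CR/\eta^2+CL+\ell\log\ell\le\log Z+2R\log\ell .
\end{equation}

\subsection{A space of perturbations}

In this subsection $c$ and $C$ do not depend on $\eta$ or $\tau$. For a centre $i$, let $\lambda_i=i^{1/a}$, let $\theta_i$ be the corresponding natural parameter, and let $\sigma_i=\lambda_i^{b/2}\ge i\ge\ell^2$. Put $d_i=\lceil\tau r_i^2\rceil$. For $0\le j<d_i$, let $P_{ij}$ be the member of the family with natural parameter $\theta_i+j/(\sigma_ir_i)$. Define
\[
g_i=\nu_i^{0.9}\sum_{j<d_i}P_{ij},\qquad g=\sum_{\text{centres}}g_i,\qquad
J_i=\{k:0\le k-\lambda_i\le\sqrt\tau\,\sigma_ir_i\}.
\]
Note that $\|g_i\|_1\le\nu_i/3$. By Eq.~(\ref{eq:local}), the position of $P_{ij}$ and the values $k^a$ for $k\in J_i$ are all within $C\sqrt\tau\,r_i\le r_i$ of $i$.

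Distinct centres satisfy $|i-i'|>(r_i+r_{i'})/\eta$. For small $\eta$, Eq.~(\ref{eq:tail}) then gives $P_{i'j}(J_i)\le(\nu_i\nu_{i'})^{-3}$. Hence
\begin{equation}\label{eq:cross}
\sum_{i'\ne i}\ \sum_{k\in J_i}g_{i'}(k)\le1 .
\end{equation}

\begin{lemma}\label{lem:probe}
Let $f$ be the mean profile of a member of $\mA$.
\begin{enumerate}
\item[(a)] $\|(g-f)_+\|_1\le\ell\nu_*$.
\item[(b)] For $\delta=\sum_{i,j}c_{ij}P_{ij}$ with real coefficients, put $\|\delta\|_f^2=\sum_{k\ge1}\delta(k)^2/(f(k)+g(k))$. Then $|c_{ij}|\le\frac12\nu_i^{0.9}\|\delta\|_f$ for all $i,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A centre with $\nu_i=\nu_*$ contributes at most $\|g_i\|_1\le\nu_*$. At any other centre, cell $i$ holds more than $\nu_i/2$ states. For each such state $s$, and for $k^a\in\mathcal I_i$, Eqs.~(\ref{eq:local}) and (\ref{eq:ratio}) give
\[
\frac{P_{ij}(k)}{P_{\lambda_s}(k)}\le\exp\big[C(\tau r_i+1)(r_i/\eta+1)\big]\le\nu_i^{0.05},
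\]
provided $\tau/\eta$ is small. For these $k$, therefore, $g_i(k)\le d_i\nu_i^{0.95}\min_sP_{\lambda_s}(k)$, which is at most the contribution of cell $i$ to $f(k)$. By Eq.~(\ref{eq:tail}), the sum of $g_i(k)$ over all other $k$ is at most $C\nu_ie^{-cr_i^2/(4\eta^2)}\le1$. Since there are at most $\ell$ centres, (a) follows.

(b) Let $\kappa=\max_{i,j}|c_{ij}|\nu_i^{-0.9}$, and let the maximum be attained at the centre $i$. We estimate $\sum_{k\in J_i}|\delta(k)|$ from both sides.

For a cell $j$ put $t_j=(|i-j|-r_i-1)_+$. By Eq.~(\ref{eq:tail}), this cell contributes at most $Ce^{r_j^2-ct_j^2}$ to $\sum_{J_i}f$. By Eq.~(\ref{eq:peak}), $r_j\le(1+2\eta)r_i+\eta t_j$. For small $\eta$ this implies $r_j^2\le1.1\,r_i^2+ct_j^2$. Together with Eq.~(\ref{eq:cross}) we obtain
\[
\sum_{J_i}(f+g)\le C\ell\nu_i^{1.1}+\nu_i\le\nu_i^{1.2}.
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:above}
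\sum_{k\in J_i}|\delta(k)|\le\nu_i^{0.6}\,\|\delta\|_f .
\end{equation}

For the other direction, let $\delta_i=\sum_jc_{ij}P_{ij}$. By Eq.~(\ref{eq:ratio}),
\[
\delta_i(k)=P_{\lambda_i}(k)\,\Psi(z_k),\qquad
\Psi(z)=\sum_{j<d_i}c_{ij}\omega_jz^j,\qquad
z_k=\exp\frac{k-\lambda_i}{\sigma_ir_i},
\]
where $e^{-C\tau r_i^2}\le\omega_j\le1$. On $J_i$ we have $1\le z_k\le2$.

Cut the real interval that defines $J_i$ into $2d_i$ equal parts. Each part contains at least $\sqrt\tau\,\sigma_ir_i/(4d_i)\ge1$ integers. In every second part, choose the integer at which $|\Psi(z_k)|$ is smallest. This gives $d_i$ nodes in $[1,2]$, and consecutive nodes are at least $\sqrt\tau/(2d_i)$ apart. By Lagrange interpolation, each coefficient of $\Psi$ is at most the largest value of $|\Psi|$ at a node, multiplied by
\[
\sum_{v=1}^{d_i}\frac{3^{d_i-1}(2d_i/\sqrt\tau)^{d_i-1}}{(v-1)!\,(d_i-v)!}
=\frac{(12d_i/\sqrt\tau)^{d_i-1}}{(d_i-1)!}\le\Big(\frac{40}{\sqrt\tau}\Big)^{d_i}.
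\]
So $|\Psi(z_k)|\ge(\sqrt\tau/40)^{d_i}e^{-C\tau r_i^2}\kappa\nu_i^{0.9}$ at all the integers of one part. There Eq.~(\ref{eq:lower}) gives $P_{\lambda_i}(k)\ge c\sigma_i^{-1}e^{-C\tau r_i^2}$. Hence
\[
\sum_{k\in J_i}|\delta_i(k)|\ge\frac{c\sqrt\tau\,r_i}{d_i}\,e^{-C\tau r_i^2}\Big(\frac{\sqrt\tau}{40}\Big)^{d_i}\kappa\nu_i^{0.9}\ge\kappa\nu_i^{0.8}.
\]
The last step holds for small $\tau$ and large $r_i$, because $\nu_i=e^{r_i^2}$ and $\tau\log(1/\tau)\to0$ as $\tau\to0$.

By Eq.~(\ref{eq:cross}), the other centres contribute at most $\kappa$ on $J_i$. Thus $\sum_{J_i}|\delta|\ge\kappa\nu_i^{0.8}/2$. With Eq.~(\ref{eq:above}) this gives $\kappa\le2\nu_i^{-0.2}\|\delta\|_f\le\|\delta\|_f/2$.
\end{proof}

In particular the $P_{ij}$ are linearly independent. Their span has dimension $d=\sum_id_i$, and $\tau R\le d\le C\ell L$.

\subsection{Construction of the larger class}

Put $\rho=1/(21\sqrt{\ell\nu_*})$. We first check that adding $g$ keeps the $f_v$ apart:
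\begin{equation}\label{eq:apart}
\dist(f_v+g,f_{v'}+g)\ge3\rho\qquad(v\ne v').
\end{equation}
Let $g^+=(g-f_v)_+$ and $Y=\sum_k(f_v-f_{v'})^2/(f_v+f_{v'}+g^+)$. Since $g\le f_v+g^+$, the square of the distance in Eq.~(\ref{eq:apart}) is at least $Y/6$. On the other hand,
\[
1\le\dist(f_v,f_{v'})^2\le\sum_k\frac{(f_v-f_{v'})^2}{f_v+f_{v'}}
\le2Y+\sum_{k:\,f_v+f_{v'}<g^+}|f_v-f_{v'}|\le2Y+\sqrt{2\ell\nu_*Y},
\]
by Cauchy--Schwarz and Lemma~\ref{lem:probe}(a). Hence $Y\ge1/(8\ell\nu_*)$, which proves Eq.~(\ref{eq:apart}).

Let $\zeta=\ell^{\lceil3/\tau\rceil}$. For each $v$, consider the ball $\|\delta\|_{f_v}\le\rho$ in the span of the $P_{ij}$. By comparing volumes, it contains $\zeta^d$ points whose mutual distances in this norm are at least $\rho/\zeta$. By Lemma~\ref{lem:probe}(b), every $\delta$ in the ball has $|c_{ij}|\le\nu_i^{0.9}/2$, and so $|\delta|\le g/2$. It follows that, for $\delta,\delta'$ in the ball,
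\[
\frac{\|\delta-\delta'\|_{f_v}}{\sqrt6}\le\dist(f_v+g+\delta,\,f_v+g+\delta')\le\frac{\|\delta-\delta'\|_{f_v}}{\sqrt2}.
\]
Together with Eq.~(\ref{eq:apart}), this gives $Z\zeta^d$ sequences $f_v+g+\delta$ with mutual distances at least $\rho/(3\zeta)$.

Let $\Gamma$ be a positive integer. To each of these sequences we associate a configuration. It consists of $\Gamma$ copies of a member of $\mA$ with mean profile $f_v$, together with $\lceil\Gamma(\nu_i^{0.9}+c_{ij})\rceil$ states of law $P_{ij}$ for each $i,j$. Let $\mN$ be the class of these configurations.

The mean profile of such a configuration differs from $\Gamma(f_v+g+\delta)$ by at most $d$ in the norm $\|\cdot\|_1$. So the mean profiles of $\mN$ have mutual distances at least
\[
\frac{\sqrt\Gamma\,\rho}{3\zeta}-2\sqrt d .
\]
The quantities $1/\rho$, $\zeta$, $d$ and $\log(Z\zeta^d)$ are all bounded by fixed powers of $\ell$. We can therefore take for $\Gamma$ a fixed power of $\ell$ such that these distances exceed $\sqrt{2\log(Z\zeta^d)}$. Lemma~\ref{lem:hell}(c) and Eq.~(\ref{eq:loss}) then give
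\[
\Cp(\mN)\ge\log Z+d\log\zeta-2\ge\log Z+3R\log\ell-2\ge\Cp(\mA_W(n))+\ell .
\]
Each member of $\mN$ has at most $\Gamma(n+\sum_i\nu_i)\le\Gamma(3n+\ell\nu_*)$ states. This is at most $\ell^{B_0}(n+1)$ for a constant $B_0$. All positions are within $\max_ir_i\le L$ of $W$. This proves Proposition~\ref{prop:growth}.\qed

\end{document}
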